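\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\I{\mathbf{I}}
\def\uB{\underline{\mathrm{B}}}

\begin{document}

\title[Average-Cost MDPs under Bounded Cost Perturbations]
{Average-Cost MDPs with Setwise Continuous Transitions: Necessary and Sufficient Conditions for Optimality Inequalities under All Bounded Cost Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Markov decision processes with Borel state and action sets, setwise continuous transition probabilities, costs that are inf-compact in actions, and a finite optimal average cost at some state. We prove that Sch\"al's boundedness assumption holds after every bounded state-dependent perturbation of the cost if and only if a Doeblin-type condition and an accessibility condition hold. The same conditions are necessary and sufficient for the optimality inequality to be solvable after every such perturbation. For an arbitrary Borel transition law, we prove that the relative values are uniformly bounded for each bounded cost if and only if a uniform communication condition holds. For compact action sets and setwise continuous transitions, this condition is necessary and sufficient for the optimality equation to have a bounded solution for each bounded cost that is lower semi-continuous in actions.
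\end{abstract}

\maketitle

\section{Introduction}

This paper describes what the standard hypotheses of the average-cost theory of Markov decision processes (MDPs) mean for the controlled dynamics. Bather~\cite{Ba} proved that an MDP with finitely many states and compact action sets has a deterministic optimal policy if it is communicating. Platzman~\cite{Pl} studied a weaker property, now called weak communication: a state that is recurrent under some stationary policy is accessible from all states. These properties concern only the transition law, so they are unaffected by changes in the costs.

For infinite state spaces, communication was replaced with bounds on the discounted relative value functions $u_\alpha$. Ross~\cite{Ro} assumed uniform boundedness and equicontinuity. Sennott~\cite{Se} and Sch\"al~\cite{Sch93} obtained optimality inequalities from pointwise bounds, and Sch\"al's version is known as Assumption~B. Hern\'andez-Lerma~\cite{HL}, Feinberg et al.~\cite{FKZ}, and Feinberg and Kasyanov~\cite{FK} allowed noncompact action sets, and the last two papers use the weaker Assumption~$\uB$. Feinberg, Kasyanov, and Paliichuk~\cite{FKP} introduced an intermediate assumption along a sequence of discount factors. They also asked when the resulting relative value function is independent of that sequence.

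These assumptions are viewed as generalizations of communication \cite{FKP}, but they are stated in terms of unknown value functions. Many sufficient conditions for them are available; see \cite{Ari,CC89,Sch93,Se}. The converse results known to us concern discrete state spaces. Cavazos-Cadena~\cite{CC88} asked for which countable-state transition laws the optimality equation has a bounded solution for every bounded cost. He answered this question under recurrence assumptions on the stationary policies. Akian et al.~\cite{AGH} characterized the finite-state games whose optimality equation is solvable after every state-dependent perturbation of the payments.

We apply the same test, validity after all bounded perturbations, to Borel models. No recurrence assumptions are imposed.

Theorem~\ref{main} deals with setwise continuous transitions, unbounded costs, and noncompact action sets. It assumes the standard Assumption~S* and a finite optimal average cost at some state. Assumption~B, Assumption~$\uB$, and the optimality inequality then pass the test for exactly the same models, namely those with the following two properties:
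\begin{itemize}
\item[(i)] as a set shrinks to the empty set, the long-run cost per visit to it tends to infinity;
\item[(ii)] a set charged by a stationary regime of finite cost can be reached from each state at a finite expected cost.
\end{itemize}
For finite state spaces and bounded costs, (i) is automatic and (ii) is weak communication. The theorem therefore extends Bather's condition to Borel spaces and provides a converse. It does not characterize Assumption~B for a single cost function.

Theorem~\ref{bounded} deals with bounded costs. With no continuity assumptions, it characterizes the transition laws for which the functions $u_\alpha$ are uniformly bounded for each bounded cost. Suppose that the action set is compact and the transitions are setwise continuous, or weakly continuous on a Polish state space. Then every other transition law violates even Assumption~$\uB$ for some bounded Borel cost.

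Theorem~\ref{acoe} solves Cavazos-Cadena's problem for Borel state spaces, compact action sets, and setwise continuous transitions. It also shows that $u_\alpha$ converges as $\alpha\uparrow1$ for the transition laws it characterizes, which answers the question from \cite{FKP} for this class. Three examples show the limits of these results. In particular, Theorem~\ref{main} is false for weakly continuous transitions.

\section{Preliminaries}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish spaces, $q(dy|x,a)$ is a Borel transition probability, and the cost $c:\X\times\A\to\R\cup\{+\infty\}$ is Borel and bounded below. State-dependent action sets are modeled by infinite costs. Policies may be randomized and history-dependent. A deterministic policy is a Borel map $\phi:\X\to\A$. An initial state $x$ and a policy $\pi$ define the law $P_x^\pi$ of $(x_t,a_t)_{t\ge0}$, with expectation $\E_x^\pi$. We write $qf(x,a)=\int f(y)q(dy|x,a)$ and $\tau_E=\inf\{t\ge0:x_t\in E\}$, and $\I_E$ is the indicator of $E$.

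For $\alpha\in[0,1)$, let
\[
v_\alpha^\pi(x)=\E_x^\pi\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad
w^\pi(x)=\limsup_{N\to\infty}\frac1N\E_x^\pi\sum_{t<N}c(x_t,a_t).
\]
Set $v_\alpha=\inf_\pi v_\alpha^\pi$, $m_\alpha=\inf_xv_\alpha(x)$, $u_\alpha=v_\alpha-m_\alpha$, and $w^*=\inf_{x,\pi}w^\pi(x)$. Let $\underline w$ and $\overline w$ be the lower and upper limits of $(1-\alpha)m_\alpha$ as $\alpha\uparrow1$. Then $\overline w\le w^*$; see \cite[Lemma 1.2]{Sch93}.

Value functions of Borel models are universally measurable and satisfy the dynamic programming principle \cite[Chapters 8, 9]{BS}. In particular, for each policy $\pi$ and stopping time $\tau$,
\begin{equation}\label{dpp}
v_\alpha(x)\le\E_x^\pi\Big[\sum_{t<\tau}\alpha^tc(x_t,a_t)+\alpha^\tau v_\alpha(x_\tau)\Big],
\end{equation}
where the last term is zero if $\tau=\infty$.

\medskip\noindent\textbf{Assumption S*} (\cite{FK,HL})\textbf{.} For each $x$, the function $c(x,\cdot)$ is inf-compact, that is, its level sets are compact. For each $x$ and each Borel set $E$, the function $q(E|x,\cdot)$ is continuous.

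\medskip\noindent\textbf{Assumption W*} (\cite{FKZ})\textbf{.} The function $c$ is inf-compact on $K\times\A$ for each compact $K\subset\X$, and $q$ is weakly continuous on $\X\times\A$.

\medskip\noindent\textbf{Assumption B} (\cite{Sch93})\textbf{.} $w^*<\infty$, and $\sup_\alpha u_\alpha(x)<\infty$ for all $x$.

\medskip\noindent\textbf{Assumption $\uB$} (\cite{FKZ})\textbf{.} $w^*<\infty$, and $\liminf_{\alpha\uparrow1}u_\alpha(x)<\infty$ for all $x$.

\medskip
Assumption $\uB_{\{\alpha_n\}}$ from \cite{FKP} takes the lower limit along a sequence $\alpha_n\uparrow1$. It lies between the last two assumptions.

Under Assumption~S*, the function $v_\alpha$ is Borel, $v_\alpha=\min_a[c+\alpha qv_\alpha]$, and a deterministic discount-optimal policy exists \cite{FK}. If Assumption~$\uB$ also holds, then by \cite[Theorem 3.3]{FK} there are a Borel function $u:\X\to[0,\infty)$ and a deterministic policy $\phi$ satisfying the \emph{optimality inequality}
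\begin{equation}\label{acoi}
c(x,\phi(x))+qu(x,\phi(x))\le\overline w+u(x),\qquad x\in\X.
\end{equation}
Such a policy is average-cost optimal \cite{FKZ}. The \emph{optimality equation} is
\begin{equation}\label{oe}
w^*+u(x)=\min_{a\in\A}\,[c(x,a)+qu(x,a)],\qquad x\in\X.
\end{equation}

In \cite{FKP,FKZ}, inequality \eqref{acoi} is distinguished from the one with $\underline w$ in place of $\overline w$. The following elementary lemma shows that they coincide.

\begin{lemma}\label{resolvent}
If $c\ge0$ and $\beta<\alpha$, then for all $y$ and $\pi$,
\begin{align}
v_\beta^\pi(y)+(\alpha-\beta)\sum_{t\ge0}\beta^t\,\E_y^\pi v_\alpha(x_{t+1})&\le v_\alpha^\pi(y),\label{r1}\\
v_\beta^\pi(y)+(\alpha-\beta)\sum_{t\ge0}\alpha^t\,\E_y^\pi v_\beta(x_{t+1})&\le v_\alpha^\pi(y).\label{r2}
\end{align}
For every cost bounded below, $(1-\alpha)m_\alpha$ is nondecreasing in $\alpha$. Hence $\underline w=\overline w$.
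\end{lemma}

\begin{proof}
Let $e_t=\E_y^\pi c(x_t,a_t)$. Comparing the coefficients of $e_n$ gives
\[
v_\alpha^\pi(y)=v_\beta^\pi(y)+(\alpha-\beta)\sum_{s,t\ge0}\alpha^s\beta^te_{s+t+1}.
\]
Conditioning on the history up to time $t+1$ gives $\sum_s\gamma^se_{s+t+1}\ge\E_y^\pi v_\gamma(x_{t+1})$ for $\gamma=\alpha,\beta$. This proves both inequalities. By \eqref{r2}, $m_\alpha\ge m_\beta(1-\beta)/(1-\alpha)$. A general cost is reduced to a nonnegative one by adding a constant.
\end{proof}

A \emph{perturbation} is a bounded Borel function $f:\X\to\R$. Let $v_{\alpha,f}$ be the discounted value for the cost $c(x,a)+f(x)$, and set
\[
g_\alpha(f)=(1-\alpha)\inf_xv_{\alpha,f}(x),\qquad g(f)=\lim_{\alpha\uparrow1}g_\alpha(f).
\]
Thus $g(f)$ is the constant $\overline w$ for the cost $c+f$. If $w^*<\infty$, then $g$ is finite, concave, and monotone, and $g(f+b)=g(f)+b$ for constants $b$.

\begin{lemma}\label{monotone}
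Under Assumption~S*, if perturbations $f_j$ increase pointwise to a perturbation $f$, then $v_{\alpha,f_j}\uparrow v_{\alpha,f}$.
\end{lemma}

\begin{proof}
Let $v=\lim_jv_{\alpha,f_j}\le v_{\alpha,f}$. The functions $c+f_j+\alpha qv_{\alpha,f_j}$ are inf-compact in $a$ and increase with $j$. Their minima therefore converge to the minimum of their limit, and $v=\min_a[c+f+\alpha qv]$. Iterate this equation along a Borel minimizer, which exists by \cite{FK}. Since $v$ is bounded below, this gives $v\ge v_{\alpha,f}$.
\end{proof}

\section{Main Results}

We begin with general costs. Adding a constant to $c$ does not change $u_\alpha$, so we may assume that $c\ge1$.

For a measure $\mu$ on $\X\times\A$, let $\hat\mu$ be its marginal on $\X$. An \emph{$\alpha$-occupation measure} is a probability measure of the form
\[
\mu=(1-\alpha)\sum_{t\ge0}\alpha^tP_y^\pi\{(x_t,a_t)\in\cdot\}
\]
for some state $y$ and policy $\pi$. It satisfies
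\begin{equation}\label{flow}
\hat\mu(E)=(1-\alpha)\I_E(y)+\alpha\int q(E|x,a)\,d\mu.
\end{equation}
A probability measure $\mu$ is called \emph{stationary} if $\hat\mu(E)=\int q(E|x,a)\,d\mu$ for all Borel sets $E$.

For a Borel set $E\subset\X$, define
\[
T(x,E)=\inf_\pi\E_x^\pi\sum_{t<\tau_E}c(x_t,a_t),\qquad
\rho_\alpha(E)=\inf_\mu\frac{\int c\,d\mu}{\hat\mu(E)}.
\]
The second infimum is over all $\alpha$-occupation measures, and the ratio is $+\infty$ if $\hat\mu(E)=0$. For $L>0$, we have $\rho_\alpha(E)\ge L$ if and only if $g_\alpha(-L\I_E)\ge0$. By Lemma~\ref{resolvent}, $\rho_\alpha(E)$ increases to a limit $\rho(E)$ as $\alpha\uparrow1$. Thus $T(x,E)$ is the cost of reaching $E$ from $x$, and $\rho(E)$ is the long-run cost per visit to $E$ when the initial state can be chosen freely.

\medskip\noindent\textbf{Assumption D.} If Borel sets $E_j$ decrease to $\emptyset$, then $\rho(E_j)\to\infty$.

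\medskip\noindent\textbf{Assumption R.} If $\mu$ is stationary, $\int c\,d\mu<\infty$, and $\hat\mu(E)>0$, then $T(x,E)<\infty$ for all $x\in\X$.

\medskip
For $c\equiv1$, Assumption~D says that the long-run fraction of time spent in $E_j$ tends to zero uniformly over policies and initial states. This is a condition of Doeblin type. We also consider a quantitative communication condition.

\medskip\noindent\textbf{Assumption C.} For each $x\in\X$ and $L<\infty$, there are $\beta<1$ and $H<\infty$ such that $T(x,E)\le H$ for all Borel sets $E$ with $\rho_\beta(E)<L$.

\begin{theorem}\label{main}
Let Assumption~S* hold, $c\ge1$, and $w^*<\infty$. The following statements are equivalent:
\begin{itemize}
\item[(a)] Assumptions D and R hold;
\item[(b)] Assumption C holds;
\item[(c)] for each $x\in\X$ and $\kappa\ge1$, the relative values at $x$ are bounded uniformly over $\alpha\in[0,1)$ and over all Borel costs $c'$ with $c/\kappa\le c'\le\kappa c$;
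\item[(d)] Assumption B holds for the cost $c+f$ for every perturbation $f$;
\item[(e)] Assumption $\uB$ holds for the cost $c+f$ for every perturbation $f$;
\item[(f)] inequality \eqref{acoi} for the cost $c+f$ has a solution $(u,\phi)$, with $u$ Borel, finite, and nonnegative, for every perturbation $f$.
\end{itemize}
The implications {\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)} do not require Assumption~S*.
\end{theorem}

By (d) and (e), Assumption $\uB_{\{\alpha_n\}}$ can be added to this list for any sequence $\alpha_n\uparrow1$. The proof uses the following lemma. The second half of its proof is the usual compactness argument for the $ws$-topology of Sch\"al~\cite{Sch75} and Balder~\cite{Bal}.

\begin{lemma}\label{compact}
Let $c\ge1$, and let Assumptions S* and D hold. Let $\mu_k$ be $\beta_k$-occupation measures with $\beta_k\to1$ and $\int c\,d\mu_k\le L<\infty$. Then a subsequence of $\{\hat\mu_k\}$ converges setwise to $\hat\mu$, where $\mu$ is stationary and $\int c\,d\mu\le L$.
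\end{lemma}

\begin{proof}
Since $\hat\mu_k(E)\le L/\rho_{\beta_k}(E)$, we have $\limsup_k\hat\mu_k(E)\le L/\rho(E)$. Let $E_j\downarrow\emptyset$ and $\varepsilon>0$. By Assumption~D, for some $j$ the inequality $\hat\mu_k(E_j)<\varepsilon$ holds for all but finitely many $k$. After increasing $j$, it holds for all $k$. The measures $\hat\mu_k$ are thus uniformly countably additive. By \cite[Theorem 4.7.25]{Bo}, a subsequence converges setwise to a probability measure $p$.

Embed $\A$ in a compact metric space $\bar\A$. Along a further subsequence, $\mu_k$ converges weakly on $\X\times\bar\A$ to a measure $\mu$ with $\hat\mu=p$. Let $F$ be a bounded Borel function on $\X\times\bar\A$ that is continuous in $a$. There are bounded continuous functions $G$ for which $\int\max_a|F-G|\,dp$ is arbitrarily small. This integral is the limit of $\int\max_a|F-G|\,d\hat\mu_k$. Hence $\int F\,d\mu_k\to\int F\,d\mu$. By monotone approximation,
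\[
\int F\,d\mu\le\liminf_k\int F\,d\mu_k
\]
whenever $F$ is Borel, bounded below, and lower semi-continuous in $a\in\bar\A$.

The functions $c$ and $\varepsilon c\pm q(E|\cdot)$ are inf-compact in $a$. They have the required properties after extension by $+\infty$ outside $\X\times\A$. The choice $F=c$ shows that $\mu$ is concentrated on $\X\times\A$ and $\int c\,d\mu\le L$. The other two choices, with $\varepsilon\downarrow0$, give $\int q(E|\cdot)\,d\mu_k\to\int q(E|\cdot)\,d\mu$. Stationarity now follows from \eqref{flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a)$\Rightarrow$(b). Suppose that Assumption~C fails for $x$ and $L$. Then there are $\beta_k\uparrow1$, Borel sets $B_k$, and $\beta_k$-occupation measures $\mu_k$ such that
\begin{equation}\label{bad}
T(x,B_k)\to\infty,\qquad 1\le\int c\,d\mu_k<L\hat\mu_k(B_k)\le L.
\end{equation}
We shall construct one Markov chain that reaches infinitely many of the sets $B_k$ at a bounded cost.

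By Lemma~\ref{compact}, we may assume that $\hat\mu_k\to p=\hat\mu$ setwise, where $\mu$ is stationary and has finite cost. Then $\limsup_kp(B_k)>0$. Otherwise, the union $U$ of a subsequence of the sets $B_k$ would satisfy $p(U)<1/L$, while $\hat\mu_k(U)>1/L$ along this subsequence.

Write $\mu(dy,da)=p(dy)\sigma(da|y)$. Let $P$ and $\tilde c\ge1$ be the transition probability and the one-step cost of the randomized stationary policy $\sigma$. Decompose $p$ into ergodic $P$-invariant probability measures. Almost all components integrate $\tilde c$. By Fatou's lemma, the components $p'$ with $\limsup_kp'(B_k)>0$ have positive total weight. Replacing $p$ with a suitable component and passing to a subsequence, we may assume that
\[
p\text{ is ergodic},\qquad\int\tilde c\,dp<\infty,\qquad\inf_kp(B_k)>0.
\]

We next show that the chain is irreducible on a set of full measure. Let
\[
K_\beta(y,\cdot)=(1-\beta)\sum_{t\ge0}\beta^tP^t(y,\cdot),
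\]
and fix a countable algebra generating the Borel sets of $\X$. For $p$-almost every $y$, the ergodic theorem gives $K_{\beta_k}(y,E)\to p(E)$ for all $E$ in this algebra. Fatou's lemma gives $\liminf_kK_{\beta_k}\tilde c(y)<\infty$ for $p$-almost every $y$. If $y$ has both properties, Lemma~\ref{compact} provides a setwise convergent subsequence of $K_{\beta_k}(y,\cdot)$, and its limit must be $p$. Consequently,
\begin{equation}\label{irr}
p\ll K_{1/2}(y,\cdot).
\end{equation}
Choose a $P$-absorbing Borel set $Y$ of such states with $p(Y)=1$. On $Y$, the chain is $p$-irreducible and has the invariant probability measure $p$.

Such a chain has a $\tilde c$-regular set of positive measure whenever $\int\tilde c\,dp<\infty$; see Meyn and Tweedie~\cite[Section 14.2]{MT}. This is a Borel set $W\subset Y$ with $p(W)>0$ such that
\[
\sup_{y\in W}\E_y^\sigma\sum_{t<\tau_E^+}\tilde c(x_t)<\infty\qquad\text{whenever }p(E)>0,
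\]
where $\tau_E^+=\inf\{t\ge1:x_t\in E\}$. Subsets of $W$ inherit this bound.

By \eqref{irr}, $\inf_kK_{1/2}(y,B_k)>0$ for $y\in Y$. Shrink $W$, keeping $p(W)>0$, so that this infimum is at least $2\delta>0$ on $W$. If $2^{-N}\le\delta$, then
\[
P_y^\sigma\{\tau_{B_k}<N\}\ge\delta\qquad\text{for all }y\in W\text{ and all }k.
\]
Let $M$ bound the expected cost of a return from $W$ to $W$. Divide a trajectory starting in $W$ into blocks of $N$ consecutive returns. Conditionally on the past, each block has expected cost at most $NM$ and visits $B_k$ with probability at least $\delta$. Therefore,
\[
T(x,B_k)\le T(x,W)+NM/\delta.
\]
The right-hand side is finite by Assumption~R, applied to $p(dy)\sigma(da|y)$. This contradicts \eqref{bad}.

\smallskip
(b)$\Rightarrow$(c). As in Sch\"al~\cite{Sch93}, we bound $u_\alpha(x)$ by the cost of reaching a level set of $u_\alpha$. In this step, $v_\alpha$, $m_\alpha$, and $u_\alpha$ refer to the cost $c'$, while $T$, $\rho_\beta$, and $w^*$ refer to $c$.

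Let $G=\kappa w^*+1$. By Lemma~\ref{resolvent}, $(1-\alpha)m_\alpha+1\le G$. Take $\beta$ and $H$ from Assumption~C for $x$ and $L=2\kappa G+1$. Let $\alpha\ge\alpha_0:=(1+\beta)/2$. Choose $y$ and $\pi$ with $v_\alpha^\pi(y)\le m_\alpha+1$, and let $\mu$ be their $\beta$-occupation measure. Multiplying \eqref{r1} by $1-\beta$ and subtracting $(\alpha-\beta)m_\alpha$, we obtain
\[
\int c'\,d\mu+(\alpha-\beta)(1-\beta)\sum_{t\ge0}\beta^t\E_y^\pi u_\alpha(x_{t+1})\le G.
\]
Since $u_\alpha(y)\le1$, it follows that
\[
\int c\,d\mu\le\kappa G,\qquad\int u_\alpha\,d\hat\mu\le M:=1+\frac{2G}{1-\beta}.
\]
Hence there is a Borel set $E\subset\{u_\alpha\le2M\}$ with $\hat\mu(E)\ge1/2$. It satisfies $\rho_\beta(E)<L$, so $T(x,E)\le H$. Inequality \eqref{dpp} with $\tau=\tau_E$ now gives $u_\alpha(x)\le\kappa H+2M$. For $\alpha<\alpha_0$,
\[
u_\alpha(x)\le v_{\alpha_0}(x)\le\kappa H+2M+G/(1-\alpha_0).
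\]

\smallskip
(c)$\Rightarrow$(d)$\Rightarrow$(e)$\Rightarrow$(f). The first implication holds because
\[
c\le c+f+\|f\|\le(1+2\|f\|)c,
\]
where $\|\cdot\|$ is the supremum norm. The second is obvious, and the third is \cite[Theorem 3.3]{FK}.

\smallskip
(f)$\Rightarrow$(a). Let $\mu$ and $E$ be as in Assumption~R, and let $L=\int c\,d\mu/\hat\mu(E)$. The policy obtained by disintegrating $\mu$, started with the distribution $\hat\mu$, shows that
\[
g(-L\I_E)\le\int(c-L\I_E)\,d\mu=0.
\]
A solution of \eqref{acoi} for the cost $c-L\I_E$ therefore satisfies $c(x,\phi(x))+qu(x,\phi(x))\le u(x)$ for $x\notin E$. Iterating up to time $\tau_E$ gives $T(x,E)\le u(x)$. This proves Assumption~R.

Suppose that Assumption~D fails. Then there are $E_i\downarrow\emptyset$ and $L<\infty$ such that $\rho(E_i)<L$, and hence $g(-L\I_{E_i})\le0$, for all $i$. Fix $z\in\X$. If \eqref{acoi} holds for the cost $c+f$, then iteration gives
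\begin{equation}\label{regret}
v_{\alpha,f}(z)\le\frac{g(f)}{1-\alpha}+u(z),\qquad\alpha\in[0,1).
\end{equation}
We construct a perturbation that violates \eqref{regret}. The successive convex combinations below are modeled on proofs of James's weak compactness theorem; cf.\ Simons~\cite{Si}.

Let $t_j=2^{-j}L$, $\theta=1/(2L)$, and $f_0=0$. Given $f_j$, define the monotone limit
\[
\gamma_j=\lim_{i\to\infty}g(f_j-t_j\I_{E_i}).
\]
We maintain the inequality
\begin{equation}\label{gap}
g(f_j)>\gamma_j+\theta t_j.
\end{equation}
It holds for $j=0$ because $g(0)\ge1$ and $\gamma_0\le0$.

Suppose that \eqref{gap} holds for $j$. Choose $\alpha_j$ so close to $1$ that
\[
g_{\alpha_j}(f_j)>\gamma_j+\theta t_j,\qquad\theta t_j\ge j(1-\alpha_j).
\]
By Lemma~\ref{monotone} and \eqref{gap}, there is an index $i_j$, larger than the preceding ones, such that $\tilde f_j=f_j-t_j\I_{E_{i_j}}$ satisfies
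\begin{equation}\label{choice}
(1-\alpha_j)v_{\alpha_j,\tilde f_j}(z)>\gamma_j+\theta t_j,\qquad
g(f_j)+g(\tilde f_j)>2\gamma_j+\theta t_j.
\end{equation}
Set $f_{j+1}=(f_j+\tilde f_j)/2$. For $i\ge i_j$, we have $f_{j+1}-t_{j+1}\I_{E_i}\le f_j-t_j\I_{E_i}$, so $\gamma_{j+1}\le\gamma_j$. By the concavity of $g$ and \eqref{choice},
\[
g(f_{j+1})>\gamma_j+\theta t_{j+1}\ge\gamma_{j+1}+\theta t_{j+1}.
\]
This completes the induction.

The functions $f_j$ converge uniformly to a perturbation $f$ with $\tilde f_j\le f\le f_j$ for all $j$. Hence $|g(f)-\gamma_j|\le t_j$, and $\gamma_j\downarrow g(f)$. The first inequality in \eqref{choice} yields
\[
v_{\alpha_j,f}(z)-\frac{g(f)}{1-\alpha_j}\ge\frac{\theta t_j}{1-\alpha_j}\ge j,
\]
which contradicts \eqref{regret}.
\end{proof}

In many models with unbounded costs, Assumption~D holds automatically, and accessibility is the only requirement.

\begin{corollary}\label{cor}
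Let $c\ge1$ be inf-compact on $\X\times\A$, let $q$ be setwise continuous in $(x,a)$, and let $w^*<\infty$. Then each statement of Theorem~\ref{main} is equivalent to Assumption~R.
\end{corollary}

\begin{proof}
Suppose that $E_j\downarrow\emptyset$ and $\rho(E_j)<L$ for all $j$. Let $\beta=1-1/(3L)$. For each $j$, there is a $\beta$-occupation measure $\mu$ with $\int c\,d\mu<L$ and $\hat\mu(E_j)>1/L$. By \eqref{flow} and Markov's inequality,
\[
\frac1L<\frac2{3L}+\sup\{q(E_j|x,a):c(x,a)\le3L^2\}.
\]
The supremum tends to zero by Dini's theorem. This contradiction proves Assumption~D.
\end{proof}

For example, the condition on $q$ in Corollary~\ref{cor} holds for $x_{t+1}=F(x_t,a_t)+\xi_t$ in $\R^d$, where $F$ is continuous and the $\xi_t$ are independent with a common density.

We now turn to bounded costs, for which the answer depends only on $q$. For a universally measurable set $E$, let
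\[
s_n(E)=\sup_{y,\pi}P_y^\pi\{x_0,\dots,x_{n-1}\in E\},\qquad
r_n(x,E)=\sup_\pi P_x^\pi\{\tau_E<n\}.
\]
The next assumption says that a set in which the system can be held is reachable from every state.

\medskip\noindent\textbf{Assumption UC.} There are $N\ge1$ and $\delta\in(0,1)$ such that $r_N(x,E)\ge\delta$ for all $x\in\X$ and all Borel sets $E$ with $s_N(E)>1-\delta$.

\begin{theorem}\label{bounded}
For an arbitrary Borel transition probability $q$, the following statements are equivalent:
\begin{itemize}
\item[(a)] Assumption UC holds;
\item[(b)] there is $D<\infty$ such that $u_\alpha(x)\le D$ for all $\alpha$, all $x$, and all Borel costs $c:\X\times\A\to[0,1]$;
\item[(c)] $\sup_{\alpha,x}u_\alpha(x)<\infty$ for each bounded Borel cost depending only on the state.
\end{itemize}
Suppose in addition that $\A$ is compact, and that either $q$ is setwise continuous in $a$, or $\X$ is Polish and $q$ is weakly continuous on $\X\times\A$. Then these statements are also equivalent to
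\begin{itemize}
\item[(d)] Assumption $\uB$ holds for each bounded Borel cost depending only on the state.
\end{itemize}
Under these additional conditions, if Assumption UC fails, there is a state $z$ with the following property. For each function $\varepsilon(\alpha)$ tending to $0$ as $\alpha\uparrow1$, there is a Borel cost $c:\X\to[0,1]$ such that
\begin{equation}\label{growth}
u_\alpha(z)\ge\frac{\varepsilon(\alpha)}{1-\alpha}\qquad\text{for all $\alpha$ close to $1$.}
\end{equation}
\end{theorem}

We say that a state $z$ and a sequence of Borel sets $G_k$ form an \emph{obstruction} if, for each $n$, we have $s_n(G_k)\to1$ and $r_n(z,G_k)\to0$ as $k\to\infty$.

\begin{lemma}\label{obstruction}
Let $z$ and $\{G_k\}$ form an obstruction, and let $\varepsilon(\alpha)\to0$ as $\alpha\uparrow1$. Then \eqref{growth} holds for some Borel cost $c:\X\to[0,1]$. In particular, statements {\rm(c)} and {\rm(d)} of Theorem~\ref{bounded} fail.
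\end{lemma}

\begin{proof}
For $j\ge1$, choose $\alpha_j\uparrow1$ such that $\varepsilon(\alpha)\le2^{-j-2}$ for $\alpha\ge\alpha_j$. Choose increasing integers $n_j$ with $\alpha_{j+1}^{n_j}\le1/2$. After passing to a subsequence of the sets, we have $r_{n_k}(z,G_k)\le2^{-k-1}$. Let
\[
E_j=\bigcup_{k\ge j}G_k,\qquad c=\sum_{j\ge1}2^{-j}\I_{\X\setminus E_j}.
\]
Since $c\le2^{-k}$ on $G_k$, we have $(1-\alpha)m_\alpha\le2^{-k}+1-s_n(G_k)+\alpha^n$ for all $k$ and $n$. Thus $m_\alpha=0$. Also $r_{n_j}(z,E_j)\le1/2$. For $\alpha\in[\alpha_j,\alpha_{j+1}]$, it follows that
\[
(1-\alpha)u_\alpha(z)\ge2^{-j-1}(1-\alpha^{n_j})\ge\varepsilon(\alpha).
\]
For the last claim, take $\varepsilon(\alpha)=\sqrt{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounded}]
(a)$\Rightarrow$(b). If $\alpha^N<1/2$, then $u_\alpha\le1/(1-\alpha)\le2N$. Let $\alpha^N\ge1/2$, and choose $y$ and $\pi$ with $v_\alpha^\pi(y)\le m_\alpha+1$. For $t<N$,
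\[
\alpha^t\E_y^\pi u_\alpha(x_t)\le1+(1-\alpha^t)m_\alpha\le N.
\]
Let $M=3N^2/\delta$. By Markov's inequality, some Borel set $E\subset\{u_\alpha\le M\}$ satisfies $s_N(E)>1-\delta$. Assumption~UC and \eqref{dpp}, with $\tau=\min\{\tau_E,N\}$, give
\[
u_\alpha(x)\le N+M+(1-\delta)\|u_\alpha\|,\qquad x\in\X.
\]
Hence (b) holds with $D=4N^2/\delta^2$.

Clearly, (b) implies (c) and (d). For the rest of the proof, suppose that Assumption~UC fails. Then there are states $z_k$ and Borel sets $B_k$ such that
\[
s_k(B_k)>1-1/k,\qquad r_k(z_k,B_k)<1/k,\qquad k\ge2.
\]
By inner regularity, we may take $B_k$ compact. The universally measurable sets
\[
R_j=\{x:r_j(x,B_k)\ge1/j\text{ for all }k\ge j\},\qquad j\ge2,
\]
increase with $j$. A state outside their union forms an obstruction with a subsequence of $\{B_k\}$, and then Lemma~\ref{obstruction} completes the proof.

We may therefore assume that $R_j\uparrow\X$. Concatenating policies gives $r_{n+j}(z_k,B_k)\ge r_n(z_k,R_j)/j$ for $k\ge j$. Thus, for all $n$ and $j$,
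\begin{equation}\label{far}
\lim_{k\to\infty}r_n(z_k,R_j)=0,\qquad\text{and hence}\qquad s_n(\X\setminus R_j)=1.
\end{equation}

\smallskip
\emph{Failure of} (c). Fix any $y$ and $\pi$. Since $R_j\uparrow\X$, there are Borel sets $H_i$, each contained in some $R_j$, such that $\sum_tP_y^\pi\{x_t\in H_i\}\ge2^i$. Let $c=-\sum_{i\ge1}2^{-i}\I_{H_i}$. By \eqref{far} and dominated convergence, $v_\alpha(z_k)\to0$ as $k\to\infty$ for each $\alpha$. Therefore $\|u_\alpha\|\ge-v_\alpha^\pi(y)$, and the right-hand side tends to $\infty$ as $\alpha\uparrow1$. This proves the first part of the theorem.

\smallskip
It remains to find an obstruction under the additional conditions. We use the recursion
\[
r_1(x,E)=\I_E(x),\qquad r_{n+1}(x,E)=\max\Big\{\I_E(x),\ \sup_a\int r_n(y,E)q(dy|x,a)\Big\}.
\]

\emph{The setwise continuous case.} The recursion shows that $r_n(\cdot,E)$ is Borel for Borel $E$, so the sets $R_j$ are Borel. By induction and Dini's theorem on $\A$, we have $r_n(z,E_j)\to0$ whenever Borel sets $E_j$ decrease to $\emptyset$. In view of \eqref{far}, each state forms an obstruction with the sets $\X\setminus R_j$.

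\smallskip
\emph{The weakly continuous case.} Now $r_n(\cdot,E)$ is upper semi-continuous for closed $E$ and lower semi-continuous for open $E$. In particular, the sets $R_j$ are closed. The same induction gives
\begin{equation}\label{dini}
r_n(z,E_j)\to0\quad\text{if closed sets $E_j$ decrease to $\emptyset$.}
\end{equation}
Suppose that there is no obstruction. Call a Borel set $Z$ absorbing if $q(Z|x,a)=1$ for all $x\in Z$ and $a\in\A$. Two nonempty absorbing sets intersect, since otherwise one of them forms an obstruction with any state of the other. By \eqref{dini}, a decreasing sequence of nonempty closed absorbing sets also has a nonempty intersection.

For each $V$ in a countable base of $\X$, the set
\[
Z_V=\{x:r_n(x,V)=0\text{ for all }n\}
\]
is closed, absorbing, and disjoint from $V$. Let $Z$ be the intersection of all nonempty sets $Z_V$, with $Z=\X$ if there are none. Then $Z$ is nonempty, closed, and absorbing.

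By Baire's theorem, $\emptyset\ne V\cap Z\subset R_l$ for some basic set $V$ and some $l$. Since $V$ meets $Z$, we have $Z_V=\emptyset$. The open sets $O_j=\{x:r_j(x,V)>1/j\}$ therefore increase to $\X$. For $x\in O_j\cap Z$ and $k\ge l$, concatenation gives $r_{j+l}(x,B_k)\ge1/(jl)$. Hence $O_j\cap Z\subset R_{2jl}$. For $z\in Z$, it follows from \eqref{dini} that
\[
r_n(z,\X\setminus R_{2jl})\le r_n(z,\X\setminus O_j)\to0\qquad\text{as }j\to\infty.
\]
Together with \eqref{far}, this gives an obstruction, contrary to our supposition.
\end{proof}

The next theorem treats the optimality equation. It requires no equicontinuity, and the convergence of relative values, which is assumed in \cite[Theorem 3.10]{FKP}, is one of its conclusions.

\begin{theorem}\label{acoe}
Let $\A$ be compact, and let $q$ be setwise continuous in $a$. Assumption~UC holds if and only if equation \eqref{oe} has a bounded Borel solution for each bounded Borel cost that is lower semi-continuous in $a$. In this case, for each such cost, the limit $u(x)=\lim_{\alpha\uparrow1}u_\alpha(x)$ exists for all $x$ and solves \eqref{oe}.
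\end{theorem}

\begin{proof}
If $u$ is a bounded solution of \eqref{oe}, then the contraction property of the discounted optimality operator gives $\|v_\alpha-u-w^*/(1-\alpha)\|\le\|u\|$; cf.\ \cite{FAM}. Thus the existence of bounded solutions implies statement (c) of Theorem~\ref{bounded}, and hence Assumption~UC.

Conversely, let Assumption~UC hold. We adapt the comparison argument of Davini et al.~\cite{DFIZ}, using setwise compactness in place of equicontinuity. We may assume that $0\le c\le1$, so that $u_\alpha\le D$. Let $\phi_\alpha$ be a deterministic discount-optimal policy, and set
\[
h_\alpha=v_\alpha-\frac{\overline w}{1-\alpha},\qquad
\lambda_{y,\alpha}=(1-\alpha)\sum_{t\ge0}\alpha^tP_y^{\phi_\alpha}\{x_{t+1}\in\cdot\}.
\]
Lemma~\ref{resolvent} gives $\inf h_\alpha\le0$. Iterating $c+qv_\alpha=v_\alpha+(1-\alpha)qv_\alpha$ along $\phi_\alpha$ gives $\overline w\le w^*\le(1-\alpha)\sup v_\alpha$, that is, $\sup h_\alpha\ge0$. Hence $\|h_\alpha\|\le D$. Inequality \eqref{r2} now yields
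\begin{equation}\label{upper}
\int h_\beta\,d\lambda_{y,\alpha}\le2D\,\frac{1-\alpha}{\alpha-\beta},\qquad\beta<\alpha.
\end{equation}
Call a bounded Borel function $h$ a subsolution if $\overline w+h\le c+qh$ on $\X\times\A$. Summing this inequality along $\phi_\alpha$ with weights $\alpha^t$ gives
\begin{equation}\label{lower}
h_\alpha(y)\ge h(y)-\int h\,d\lambda_{y,\alpha}.
\end{equation}

By Theorems~\ref{main} and \ref{bounded}, Assumption~D holds for the constant cost $1$. The measure $(1-\alpha)\delta_y+\alpha\lambda_{y,\alpha}$ is the marginal of an $\alpha$-occupation measure. By Lemma~\ref{compact}, each sequence $\lambda_{y_n,\alpha_n}$ with $\alpha_n\uparrow1$ therefore has a setwise convergent subsequence. By \eqref{upper}, its limit $p$ satisfies
\begin{equation}\label{mather}
\int h_\beta\,dp\le0,\qquad\beta\in[0,1).
\end{equation}

Fix $x$. Choose $\alpha_n\uparrow1$ and $\beta_n\uparrow1$ along which $h_\alpha(x)$ tends to its lower and upper limit, respectively. We may assume that $\lambda_{x,\alpha_n}\to p$ setwise. By weak compactness in $L^2(p)$ and Mazur's lemma, there are convex combinations $f_n$ of $\{h_{\beta_k}:k\ge n\}$ that converge $p$-almost everywhere. Let $h=\limsup_nf_n$.

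Since $\overline w+h_\beta\le c+qh_\beta+(1-\beta)D$, Fatou's lemma shows that $h$ is a subsolution. By \eqref{mather} and bounded convergence, $\int h\,dp\le0$. Hence \eqref{lower} gives
\[
\liminf_{\alpha\uparrow1}h_\alpha(x)\ge h(x)=\limsup_{\alpha\uparrow1}h_\alpha(x).
\]
Thus $h_\alpha$ converges pointwise to a function $h^*$.

The function $h^*$ is a subsolution, and $\int h^*dp\le0$ for each $p$ satisfying \eqref{mather}. Given $\alpha_n\uparrow1$, apply \eqref{lower} to $h^*$ at states $y_n$ with $h_{\alpha_n}(y_n)\le\inf h_{\alpha_n}+1/n$, and pass to a setwise convergent subsequence. This shows that $\liminf_{\alpha\uparrow1}\inf h_\alpha\ge\inf h^*$. Pointwise convergence gives $\limsup_{\alpha\uparrow1}\inf h_\alpha\le\inf h^*$. Therefore
\[
u_\alpha=h_\alpha-\inf h_\alpha\to u:=h^*-\inf h^*.
\]
Under Assumption~S*, the pointwise limit of a uniformly bounded sequence $u_{\alpha_n}$ with $\alpha_n\uparrow1$ solves \eqref{oe}; see \cite[Theorem 3.10]{FKP}.
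\end{proof}

The first example shows that Assumption~R does not imply Assumption~D. It also shows that Borel costs cannot be replaced with lower semi-continuous costs in Theorem~\ref{bounded}(c).

\begin{example}
Let $\X=\{0,1,1/2,1/3,\dots\}$ and $\A=\X\cup\{*\}$, where $*$ is isolated. Set $q(\cdot|x,*)=\delta_x$ and $q(\cdot|x,a)=a\delta_a+(1-a)\delta_0$ for $a\in\X$. This transition probability is weakly continuous, and it is setwise continuous in $a$.

Every state can be reached from every other state in finite expected time, so Assumption~R holds for $c\equiv1$. Assumption~D fails for the sets $E_j=\{1/k:k\ge j\}$. Assumption~UC fails because $s_N(\{1/k\})=1$ and $r_N(0,\{1/k\})\le N/k$.

Now let $c:\X\times\A\to[0,1]$ be lower semi-continuous. Let $x^*$ minimize $c(\cdot,*)$, and let $\theta$ be the minimal expected time of reaching $x^*$ from $0$. If $*$ is discount-optimal at $y$, then $v_\alpha(y)\ge c(x^*,*)/(1-\alpha)\ge v_\alpha(0)-\theta$. Otherwise, $v_\alpha(y)\ge v_\alpha(0)-1$. Since $v_\alpha\le1+v_\alpha(0)$, we have $u_\alpha\le2+\theta$ for all $\alpha$.
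\end{example}

The second example shows that compactness of $\A$ cannot be omitted from the second part of Theorem~\ref{bounded}.

\begin{example}
Let $\X=\A=\{0,1,\dots\}$, $q(\cdot|0,a)=\delta_a$, and $q(\cdot|x,a)=\delta_{x-1}$ for $x\ge1$. Every state can be reached from $x$ in $x+1$ steps, so $u_\alpha(x)\le x+1$ for all costs with values in $[0,1]$. Assumption~UC fails for $E=\{0\}$.
\end{example}

The last example shows that Assumption~S* cannot be replaced with Assumption~W* in Theorem~\ref{main}.

\begin{example}
The states are $y_1,y_2,\dots,y_\infty$ and $z_1,z_2,\dots$, where $y_k\to y_\infty$ and all states except $y_\infty$ are isolated. Let $\A$ be the compact space $\{1,2,\dots,\infty\}\cup\{*\}$. At a state $y_j$, the action $*$ keeps the state unchanged, and the action $\infty$ leads to $y_\infty$. A finite action $k$ leads to $y_k$ with probability $1-2^{-k}$ and to $z_k$ otherwise. From $z_k$, each action leads to $y_\infty$ with probability $2^{-k}$ and keeps the state unchanged otherwise. The cost is $1$ at each $y_j$ and $k$ at $z_k$.

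Assumption~W* holds. Assumption~C fails because $\rho(\{y_k\})=1$ and $T(y_\infty,\{y_k\})\ge k$.

We check Assumption~B for the cost $c+f$, where $0\le f\le K$. Write $v=v_{\alpha,f}$ and $\ell=1+\inf_jf(y_j)$. There is a constant $M$, independent of $\alpha$, such that $v(y_\infty)\le M+\ell/(1-\alpha)$. If the infimum is attained, this follows by moving to a minimizer and staying there. If it is not attained, use the action $k$ once and $*$ afterwards, and let $k\to\infty$ along a minimizing sequence.

By the discounted optimality equation, either $v(y_j)\ge\ell/(1-\alpha)$ or $v(y_j)\ge v(y_\infty)-K$. Since $(1-\alpha)v(y_\infty)\le1+K$, we also have $v(z_k)\ge v(y_\infty)$ for $k\ge K+1$, and $v(z_k)\ge v(y_\infty)-K2^k$ for the other $k$. The relative values at $y_\infty$ are thus bounded. Every state can reach $y_\infty$ at a finite expected cost, so Assumption~B holds. Hence statement (d) of Theorem~\ref{main} is true for this model, while statement (b) is false.
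\end{example}

\end{document}
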